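\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rI}{\mathrm{I}}

\begin{document}

\title[Descents and log-concavity]
{Sharp large deviations and concentration for the number of descents via log-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the sharp large deviation principle and of the concentration
inequality of Bercu, Bonnefont and Richou for the probability that a uniform permutation of
size $n$ has at least $nx$ descents, where $1/2<x<1$. Up to an explicit factor, this probability
is the value at the origin of a log-concave density. The first result then follows from the
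ordinary central limit theorem, and the second one from the calculation of a variance, with an
absolute constant as prefactor. No Fourier or complex analysis is needed.
\end{abstract}

\maketitle

\section{Introduction}
\label{S-I}

For $n\geq 1$, draw a permutation $\pi_n$ of $\{1,\ldots,n\}$, all $n!$ outcomes being equally
likely. Its number of descents is
\[
D_n=\#\bigl\{1\leq k<n \,:\, \pi_n(k)>\pi_n(k+1)\bigr\}.
\]
This random variable is asymptotically normal, and several proofs of this fact are surveyed by
Chatterjee and Diaconis \cite{CD}. It follows from the work of Bryc, Minda and Sethuraman
\cite{BMS} on random trees that the large deviations of $D_n/n$ are governed by the rate function
\begin{equation}
\label{DEFI}
I(x)=\sup_{t\in\dR}\bigl(xt-L(t)\bigr)
\qquad\text{where}\qquad
L(t)=\log\int_0^1 e^{tu}\,du .
\end{equation}
Bercu, Bonnefont and Richou \cite{BBR} refined this into a sharp large deviation principle
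(SLDP), that is, an asymptotic equivalent of $\dP(D_n/n\geq x)$ for each $x\in\,]1/2,1[$. They
also obtained an upper bound of the same order which holds for every $n$.

Two proofs of the SLDP are given in \cite{BBR}. The first one solves a partial differential
equation for a generating function, and goes on with Cauchy estimates and Laplace's method. The
second one starts from Tanny's representation \cite{Tanny} of $D_n$ by a sum of independent
uniform random variables, which brings the problem into the setting of Bahadur and Rao
\cite{BR}. After an exponential change of measure, it applies Parseval's identity and bounds the
characteristic function separately on two ranges of frequencies. Bercu, Bonnefont, Fredes and
Richou \cite{BBFR} later extended this second proof to expansions of any order.

Our aim is to prove both the SLDP and the upper bound without any of these estimates. We keep
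Tanny's representation and the change of measure. We then observe that the ratio to be studied is
exactly the value at zero of a log-concave density, and such a value is controlled by integrating
the inequality that expresses log-concavity. The only substantial result that we use without
proof is the central limit theorem for bounded, independent and identically distributed random
variables.

The ingredients are known, and our contribution is to combine them. Expressing a tail through the
density of a sum with an independent exponential variable is a device of saddlepoint theory, see
Butler and Wood \cite[Theorem 2.1]{BW}. The idea that log-concavity turns a central limit theorem
into a local one appears in Bender \cite{Bender} for sequences, and in Cule and Samworth
\cite[Proposition 2]{CS} for densities. Log-concavity has also served to make saddlepoint
approximations uniform \cite{Jensen} and, after a change of measure, to estimate probabilities of
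half-spaces up to absolute constants \cite[Section 3.2]{GP}.

Section \ref{S-A} establishes the exact formula behind our approach, and Section \ref{S-MR} states
the two theorems. Section \ref{S-LEM} contains two lemmas on log-concave functions, from which the
theorems are deduced in Sections \ref{S-SLDP} and \ref{S-CI}.

\section{Our density approach}
\label{S-A}

Let $U_1,U_2,\ldots$ be independent and uniform on $]0,1[$, and set
\[
S_n=U_1+\cdots+U_n, \qquad G_n(y)=\dP(S_n\geq y).
\]
Tanny's result is that $D_n$ has the law of $\lfloor S_n\rfloor$. We recall Stanley's proof
\cite{Stanley}, in the probabilistic form given in \cite{Janson}. Conditionally on
$U_1,\ldots,U_{k-1}$, the fractional part $W_k=S_k-\lfloor S_k\rfloor$ is uniform. Thus
$W_1,\ldots,W_n$ are independent and uniform, and their ranks form a uniform permutation. The
integer
\[
\lfloor S_{k+1}\rfloor-\lfloor S_k\rfloor=U_{k+1}+W_k-W_{k+1}
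\]
equals $1$ if $W_k>W_{k+1}$ and $0$ otherwise, so this permutation has $\lfloor S_n\rfloor$
descents. In particular,
\begin{equation}
\label{TANNY}
\dP\Bigl(\frac{D_n}{n}\geq x\Bigr)=G_n(\lceil nx\rceil).
\end{equation}

The probability density $e^{tu-L(t)}$ on $[0,1]$ has mean $L'(t)$ and variance $L''(t)>0$. Hence
$L'$ is increasing, with $L'(0)=1/2$ and limit $1$ at $+\infty$. From now on, we fix
$x\in\,]1/2,1[$. We denote by $t_x>0$ the unique solution of $L'(t_x)=x$, so that
$I(x)=xt_x-L(t_x)$. As in \cite{BBR}, we write
\[
\sigma_x=\sqrt{L''(t_x)} \qquad\text{and}\qquad \{nx\}=\lceil nx\rceil-nx .
\]

Let $T_n$ be the sum of $n$ independent random variables with density $e^{t_xu-L(t_x)}$ on
$[0,1]$. Multiplying these densities, we see that
\[
\dP(T_n\in ds)=e^{t_xs-nL(t_x)}\,\dP(S_n\in ds).
\]
Let $\cE$ be an exponential random variable with mean $1/t_x$, independent of $T_n$. Then
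$T_n-\cE$ has density
\begin{equation}
\label{DENS}
h_n(y)=\dE\bigl[t_xe^{-t_x(T_n-y)}\,\rI_{\{T_n\geq y\}}\bigr]
=t_x\,e^{t_xy-nL(t_x)}\,G_n(y).
\end{equation}
Accordingly, the random variable
\begin{equation}
\label{DEFZ}
Z_n=\frac{T_n-\cE-\lceil nx\rceil}{\sigma_x\sqrt n}
\end{equation}
has density $p_n(z)=\sigma_x\sqrt n\,h_n(\lceil nx\rceil+\sigma_x\sqrt n\,z)$. We take $z=0$ and use
\eqref{TANNY}. Since $t_x\lceil nx\rceil-nL(t_x)=nI(x)+\{nx\}t_x$, we get for all $n\geq1$ the
exact formula
\begin{equation}
\label{KEY}
\dP\Bigl(\frac{D_n}{n}\geq x\Bigr)
=\frac{\exp(-nI(x)-\{nx\}t_x)}{\sigma_xt_x\sqrt n}\;p_n(0).
\end{equation}

\section{Main results}
\label{S-MR}

We begin with the SLDP, which is Theorem 3.1 of \cite{BBR}. In view of \eqref{KEY}, it says that
$p_n(0)$ converges to $1/\sqrt{2\pi}$.

\begin{thm}
\label{T-SLDP}
Let $x\in\,]1/2,1[$. As $n$ tends to infinity,
\begin{equation}
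\label{SLDP}
\dP\Bigl(\frac{D_n}{n}\geq x\Bigr)
=\frac{\exp(-nI(x)-\{nx\}t_x)}{\sigma_xt_x\sqrt{2\pi n}}\bigl[1+o(1)\bigr].
\end{equation}
\end{thm}

An upper bound on $p_n(0)$ gives the following concentration inequality.

\begin{thm}
\label{T-CI}
Let $x\in\,]1/2,1[$ and $n\geq1$. Then
\begin{equation}
\label{CI1}
\dP\Bigl(\frac{D_n}{n}\geq x\Bigr)
\leq\sqrt{\frac{2}{1+n\sigma_x^2t_x^2}}\,\exp(-nI(x)-\{nx\}t_x),
\end{equation}
and in particular
\begin{equation}
\label{CI2}
\dP\Bigl(\frac{D_n}{n}\geq x\Bigr)
\leq 2\sqrt{\pi}\;\frac{\exp(-nI(x)-\{nx\}t_x)}{\sigma_xt_x\sqrt{2\pi n}} .
\end{equation}
\end{thm}

\begin{rem}
Theorem 3.2 of \cite{BBR} is inequality \eqref{CI2} with $2\sqrt\pi$ replaced by
\[
P(x)=\sqrt{1+\frac{\pi^2}{t_x^2}}
+\Bigl(1+\frac1\pi+\frac{2\sqrt{t_x^2+\pi^2}}{\pi^2-4}\Bigr)\,\pi\sqrt{1+\frac{t_x^2}{4}} .
\]
As $P(x)>2+\pi>2\sqrt\pi$, it is contained in Theorem \ref{T-CI}. Another prefactor is proposed in
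\cite[Remark 6.1]{BBR}. It is smaller than $2\sqrt\pi$ when $n$ and $t_x$ are large but, like
$P(x)$, it tends to infinity as $x$ decreases to $1/2$.
\end{rem}

\begin{rem}
Our argument provides no rate for the error term in \eqref{SLDP}, so it does not recover the
higher order expansions of \cite{BBFR}.
\end{rem}

\section{Two elementary lemmas}
\label{S-LEM}

A function $f:\dR\to[0,\infty[$ is log-concave if $\log f$ is concave, the value $-\infty$ being
allowed. For such a function,
\begin{equation}
\label{FOUR}
f(a)f(d)\leq f(b)f(c)\qquad\text{if } b,c\in[a,d] \text{ and } b+c=a+d .
\end{equation}
To see this, write $b=\theta a+(1-\theta)d$ and $c=(1-\theta)a+\theta d$, and add the two concavity
inequalities.

The first lemma is a special case of the stability of increasing hazard rates under convolution
\cite{BMP}.

\begin{lem}
\label{L-TAIL}
For all $n\geq1$, the function $G_n$ is log-concave.
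\end{lem}

\begin{proof}
The function $G_n$ is continuous, nonincreasing, and positive exactly on $]-\infty,n[$. We have
$G_1(y)=\min(1,1-y)$ for $y<1$, which settles the case $n=1$. Assume that $G_n$ is log-concave. By
\eqref{FOUR}, for each $u\geq0$, the ratio $R_u(y)=G_n(y+u)/G_n(y)\in[0,1]$ is a nonincreasing
function of $y<n$. Since $G_{n+1}(y+1)=\int_y^{y+1}G_n(s)\,ds$, we have for $y<n$,
\[
-(\log G_{n+1})'(y+1)=\frac{1-R_1(y)}{\int_0^1R_u(y)\,du}.
\]
The right-hand side is nondecreasing in $y$, so $G_{n+1}$ is log-concave.
\end{proof}

Part (i) of the second lemma is a moment inequality of a classical type \cite{KPB}, and part (ii)
is a special case of \cite[Proposition 2]{CS}. Both have direct proofs from \eqref{FOUR}.

\begin{lem}
\label{L-ZERO}
\leavevmode
\begin{enumerate}
\item[(i)] If a square integrable random variable $Y$ has a log-concave density $f$, then
$f(0)^2\,\dE[Y^2]\leq2$.
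\item[(ii)] If random variables $Y_n$ with log-concave densities $f_n$ converge in distribution to
a standard normal random variable $N$, then $f_n(0)$ converges to $1/\sqrt{2\pi}$.
\end{enumerate}
\end{lem}

\begin{proof}
For any log-concave $f$, inequality \eqref{FOUR} at the four points $0$, $u$, $v$, $u+v$ reads
\begin{align}
f(0)f(u+v)&\leq f(u)f(v)\qquad\text{if } uv\geq0, \label{SAME}\\
f(0)f(u+v)&\geq f(u)f(v)\qquad\text{if } uv\leq0. \label{OPP}
\end{align}

(i) If $u,v,w$ have the same sign, two applications of \eqref{SAME} give
\[
f(0)^2f(u+v+w)\leq f(u)f(v)f(w).
\]
The integral of $f(u+v+w)$ over $[0,\infty[^3$ is $\frac12\int_0^\infty s^2f(s)\,ds$, and similarly
over $]-\infty,0]^3$. Integrating over these two octants, we find that
\[
\tfrac12 f(0)^2\,\dE[Y^2]\leq\dP(Y>0)^3+\dP(Y<0)^3\leq1 .
\]

(ii) Fix $\delta>0$ and let $\Lambda(s)=\max(\delta-|s|,0)$, which is the convolution of the
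indicator functions of $[0,\delta]$ and $[-\delta,0]$. We integrate \eqref{SAME} over
$[0,\delta]^2$ and \eqref{OPP} over $[0,\delta]\times[-\delta,0]$, and obtain
\begin{align*}
f_n(0)\,\dE[\Lambda(Y_n-\delta)]&\leq\dP(0\leq Y_n\leq\delta)^2,\\
f_n(0)\,\dE[\Lambda(Y_n)]&\geq\dP(0\leq Y_n\leq\delta)\,\dP(-\delta\leq Y_n\leq0).
\end{align*}
Each of these expectations and probabilities converges to its positive counterpart for $N$. Hence
\[
\frac{\dP(0\leq N\leq\delta)^2}{\dE[\Lambda(N)]}
\leq\liminf_{n\to\infty}f_n(0)\leq\limsup_{n\to\infty}f_n(0)
\leq\frac{\dP(0\leq N\leq\delta)^2}{\dE[\Lambda(N-\delta)]}.
\]
Now let $\delta$ tend to zero. The numerators are equivalent to $\delta^2/(2\pi)$. The denominators
are equivalent to $\delta^2/\sqrt{2\pi}$, because $\Lambda$ vanishes outside $[-\delta,\delta]$ and
has integral $\delta^2$. Both bounds therefore tend to $1/\sqrt{2\pi}$.
\end{proof}

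\section{Proof of the sharp large deviation principle}
\label{S-SLDP}

By \eqref{DENS}, $\log h_n$ is the sum of $\log G_n$ and an affine function. Lemma \ref{L-TAIL}
thus shows that $h_n$, and hence $p_n$, is log-concave. Next, \eqref{DEFZ} can be written as
\[
Z_n=\frac{T_n-nx}{\sigma_x\sqrt n}-\frac{\cE+\{nx\}}{\sigma_x\sqrt n}.
\]
The summands of $T_n$ have mean $x$ and variance $\sigma_x^2$. By the central limit theorem, the
first term converges in distribution to the standard normal law. The second term tends to zero in
probability. Lemma \ref{L-ZERO}\,(ii) gives $p_n(0)\to1/\sqrt{2\pi}$, and Theorem \ref{T-SLDP}
follows from \eqref{KEY}.\qed

\section{Proof of the concentration inequality}
\label{S-CI}

Since $T_n$ and $\cE$ are independent,
\[
\dE[Z_n^2]\geq\mathrm{Var}(Z_n)=\frac{1+n\sigma_x^2t_x^2}{n\sigma_x^2t_x^2}.
\]
Lemma \ref{L-ZERO}\,(i), applied to the log-concave density $p_n$, then yields
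\[
\frac{p_n(0)}{\sigma_xt_x\sqrt n}\leq\sqrt{\frac{2}{1+n\sigma_x^2t_x^2}}
\leq\frac{2\sqrt\pi}{\sigma_xt_x\sqrt{2\pi n}}.
\]
Inserting these two bounds into \eqref{KEY} proves Theorem \ref{T-CI}.\qed

\end{document}
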